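# Convergence to Optimality with Unknown and Vanishing Relative Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyarzun and Ruf (2014a,b) show that learning in small steps finds an optimal action with high probability if the payoff gaps $\delta_t$ satisfy $\sum\delta_t^2=\infty$. Their step-size is tuned to the gaps. We determine what is lost when the gaps are unknown. There are finitely many actions, payoffs are bounded, and the set of optimal actions is fixed. We consider conditions $\sum\Phi(\bar\delta_t)=\infty$, where $\Phi$ is non-decreasing and $\bar\delta_t$ is the average gap up to time $t$. Let $v_k=4^k\Phi(2^{-k})$. A tuned step-size can guarantee convergence with high probability if and only if $v\in\ell^\infty$. One computed from past observations can do so if and only if $v\in\ell^2$, and a deterministic one, for the Cross rule, if and only if $v\in\ell^1$. If $v\in\ell^2$, a single monotone rule with partial information converges almost surely. Otherwise no learner beats guessing in the worst case, even with full information and independent payoffs.

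*Keywords:* hazard rate, individual learning, social learning, adaptive step-size, lower bound.

## 1 Introduction

The advantage of an optimal action over its competitors may fade over time, and the individuals who choose among these actions need not know how fast. Oyarzun and Ruf (2014a) give two convergence results that bear on this situation. Their Theorem 2.1 permits vanishing advantages $\delta_t$ as long as $\sum_t\delta_t^2=\infty$, but it uses a step-size proportional to $\delta_t$. Their Corollary 2.1 uses a step-size that does not depend on the environment, but it requires $\inf_t\delta_t>0$. The same division runs through the applications in their online appendix (Oyarzun and Ruf (2014b), Corollaries B.1–B.4). The authors point to the dependence on the unknown environment as a limitation of the first result.

This paper shows that the limitation cannot be removed at no cost, and computes the cost. We replace the square by an arbitrary non-decreasing function $\Phi$, evaluated at the average advantage to date. For the family
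$$\Phi(x)=\frac{x^2}{\log^\beta(e/x)},\qquad\beta\ge0,\tag{1.1}$$
our results read as follows.

| The step-size may depend on | Convergence with high probability can be guaranteed |
|---|---|
| the true advantages | for all $\beta\ge0$ |
| past observations | if and only if $\beta>1/2$ |
| time only (Cross rule) | if and only if $\beta>1$ |

The middle row is the main result. Its positive part holds for every system with weakly bounded expected relative hazard rates in the framework of Section 2. For individual learning it can be strengthened to almost sure convergence. Its negative part holds for every learner, boundedly rational or not.

**Related literature.** Lamberton et al. (2004) study almost sure convergence of the two-armed bandit algorithm with stationary payoffs, and Tarrès and Vandekerkhove (2012) allow ergodic payoffs with distinct averages. Beggs (2005) studies the Roth-Erev model. In these results on convergence to optimality, the average advantage stays away from zero. For a constant but unknown gap, the cost of ignorance in sequential testing is an iterated logarithm (Farrell (1964)). Li et al. (2026) find a summability condition for deterministic schedules in stochastic gradient descent that is similar in spirit to the last row of the table. We are not aware of an earlier counterpart to the middle row.

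The sharpness of the first row is essentially the theorem of Kakutani (1948). Our main lower bound uses the second-moment method for sparse alternatives, as in Ingster (1997). The closest idea we know is in Harris and Keane (1997) and Levin et al. (2001), where a coin is biased at hidden random times and square-summability of the probabilities of those times plays a central role. Here the hidden objects are time scales, which allows the advantage to be positive and non-increasing.

## 2 General framework

**(a) Environment.** A population $W$ of $N\ge1$ individuals chooses from a set $A$ of $K\ge2$ actions. Write $\mathcal F_t$ for the information up to time $t\in\mathbb N_0$ and $\mathbb E_t$ for the corresponding conditional expectation. At time $t+1$, action $a$ pays $x^{(i)}_{t+1}(a)\in[0,1]$ to individual $i$. The mean $\mu_t(a):=\mathbb E_t[x^{(i)}_{t+1}(a)]$ does not depend on $i$.

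Let $A^*$ be the set of actions that almost surely maximize $\mu_t$ for all $t$. We assume $\emptyset\ne A^*\ne A$. The *gap* and the *average gap* are
$$\delta_t:=\min_{a\in A^*,\,b\notin A^*}\{\mu_t(a)-\mu_t(b)\},\qquad\bar\delta_t:=\frac{\delta_0+\dots+\delta_t}{t+1}.$$
Payoffs need not be stationary or independent, and the gaps may be random.

**(b) Behavioral rule.** The configuration $\sigma_t\in\Delta(A)^N$ lists the individuals' choice probabilities for time $t+1$, and $\sigma_0$ is given. Conditionally on $\mathcal F_t$, the choices are independent of each other and of the payoffs. For $B\subseteq A$, let $\sigma_t(B)$ be the population average of the probability of choosing from $B$.

A behavioral rule turns the observations at time $t+1$ into a proposed configuration $\Pi_{t+1}$. With an $\mathcal F_t$-measurable *step-size* $\theta_t\in[0,1]$, the configuration becomes
$$\sigma_{t+1}=\sigma_t+\theta_t(\Pi_{t+1}-\sigma_t).$$
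We write $Y^B_{t+1}:=\Pi_{t+1}(B)-\sigma_t(B)\in[-1,1]$. A step-size is

- *tuned* if $\theta_t$ is a function of $\delta_0,\dots,\delta_t$;
- *adaptive* if $\theta_t$ is a function of $\sigma_0,\Pi_1,\dots,\Pi_t$;
- *deterministic* if $\theta_t$ is a function of $t$ alone.

In each case the same functions are used in all environments.

**(c) Optimality.** Let $P_t:=\sigma_t(A^*)$. Following Oyarzun and Ruf (2014a), we say that the system has *weakly bounded expected relative hazard rates* (WBERHR) if, for some constant $c>0$,
$$\mathbb E_t[Y^{A^*}_{t+1}]\ge c\,\delta_tP_t(1-P_t)\quad\text{for all }t\in\mathbb N_0.\tag{2.1}$$
Then $P$ is a bounded submartingale with a limit $P_\infty$. *Convergence to optimality* is the event $\{P_t\to1\}$.

For $N=1$, let $a_{t+1}$ be the chosen action. The rule of Cross (1973) and the linear rule with full information are, respectively,
$$Y^{\{a\}}_{t+1}=x_{t+1}(a_{t+1})\big(\mathbf 1_{\{a_{t+1}=a\}}-\sigma_t(a)\big),\tag{2.2}$$
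$$Y^{\{a\}}_{t+1}=\sigma_t(a)\sum_{b\in A}\sigma_t(b)\big(x_{t+1}(a)-x_{t+1}(b)\big).\tag{2.3}$$
Both satisfy (2.1) with $c=1$.

**(d) Conditions on the gaps.** Fix a non-decreasing function $\Phi:[0,1]\to[0,\infty)$ with $\Phi(0)=0<\Phi(1)$. We study the condition
$$\sum_{t=0}^\infty\Phi(\bar\delta_t)=\infty\tag{2.4}$$
in terms of the sequence
$$v_k:=4^k\Phi(2^{-k}),\qquad k\in\mathbb N_0.$$
If $\Phi(x)=x^2$ and the gaps are non-increasing, Hardy's inequality shows that (2.4) is equivalent to $\sum_t\delta_t^2=\infty$. For (1.1) we have $v_k=(1+k\log2)^{-\beta}$.

## 3 Convergence results and lower bounds

We begin with the positive results.

**Theorem 3.1.** *Fix $\varepsilon,p\in(0,1)$. There exists*

1. *a tuned step-size if $v\in\ell^\infty$,*
2. *an adaptive step-size if $v\in\ell^2$, and*
3. *a deterministic step-size if $v\in\ell^1$,*

*depending only on $\Phi$, $\varepsilon$, $p$, and $K$, with the following property. If the system satisfies WBERHR, $P_0\ge p$, and (2.4) holds almost surely, then $\mathbb P(P_\infty=1)\ge1-\varepsilon$.*

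*If $K=2$ and $v\in\ell^2$, there is an adaptive step-size, depending only on $\Phi$, such that WBERHR and $P_0>0$ imply $P_\infty=1$ almost surely on the event (2.4).*

The first case is essentially Theorem 2.1 of Oyarzun and Ruf (2014a) and is included for comparison. The proof of Theorem 3.1 uses only that $\delta$ is an adapted $[0,1]$-valued process satisfying (2.1). It therefore also applies to optimality criteria other than expected payoff.

The adaptive step-size is explicit. For bounded $v$, set
$$w_j:=\sum_{k=0}^\infty2^{-|j-k|/2}v_k.$$
Then $w_j\ge v_j$ and $0<w_k\le2^{|j-k|/2}w_j$, and $w$ belongs to $\ell^1$ or $\ell^2$ whenever $v$ does. Multiplying $\Phi$ by a constant, we may assume $w_j\le1$ for all $j$.

Let $t_j:=(4^j-1)/3$, and divide time into blocks $I_j:=\{t_j,\dots,t_{j+1}-1\}$ of length $4^j$. For a sequence $X=(X_1,X_2,\dots)$ in $[-1,1]$ and $t\in I_j$, define
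$$Z_t:=2^{-j}\sum_{r=t_j}^{t-1}X_{r+1},\qquad u_t:=2^{-j}\min\{1,w_j(1+Z_t^2)\},\qquad\Theta_t(X):=\frac{u_t}{1+u_0^2+\dots+u_t^2}.\tag{3.1}$$
Note that $\Theta_t(X)=\Theta_t(-X)\in(0,1/2]$ depends only on $X_1,\dots,X_t$. In the second case of Theorem 3.1, the step-size is a small multiple of $\max_B\Theta_t(Y^B)$. Thus, steps grow when the proposals within a block keep pointing in one direction, and they are reset when the block ends.

For the lower bounds, let $a\in A$ and let $\delta$ be a deterministic non-increasing sequence in $(0,1/2]$. In the *simple environment* $(a,\delta)$, all payoffs are independent Bernoulli variables. At time $t+1$, action $a$ has mean $1/2+\delta_t$ and the other actions have mean $1/2$. We call $\delta$ *admissible* if $\sum_t\Phi(\delta_t)=\infty$. Since $\bar\delta_t\ge\delta_t$, this implies (2.4).

A *learner* is any measurable procedure that computes $\sigma_t$ from all obtained and forgone payoffs of all individuals up to time $t$. It may also use auxiliary random variables that are independent of the payoffs and have a fixed law.

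**Theorem 3.2.** *Fix $\varepsilon>0$. Say that a learner fails in an environment if it converges to optimality with probability at most $1/K+\varepsilon$.*

1. *If $v\notin\ell^\infty$, there is an admissible $\delta$ such that every learner, even one who knows $\delta$, fails in $(a,\delta)$ for some $a\in A$.*
2. *If $v\notin\ell^2$, every learner fails in some simple environment with admissible $\delta$.*
3. *If $v\notin\ell^1$, each of the rules (2.2) and (2.3), with any deterministic step-size, fails in some simple environment with admissible $\delta$.*

The probability $1/K$ is achieved by drawing an action at random and keeping it forever. For $\Phi(x)=x^2$, the second statement says that nothing better can be guaranteed under the condition $\sum_t\delta_t^2=\infty$ when the gaps are unknown. For $v\in\ell^2\setminus\ell^1$, the two theorems show that the Cross rule can succeed, but only if its step-size responds to experience.

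Informally, a gap of $2^{-k}$ that lasts for $4^k$ periods adds about $v_k$ to the series and produces a signal as large as the noise. Suppose that nature activates scale $k$ with probability $p_k$. The series diverges if $\sum_kp_k(v_k\wedge1)=\infty$, while the signal stays hidden if $\sum_kp_k^2$ is small. These two requirements are compatible exactly when $v\notin\ell^2$. Hence, the obstacle is that the learner does not know which time scales are informative.

## 4 Individual learning

In this section $N=1$. We obtain almost sure convergence for any number of actions by giving each pair of actions its own step-size. For $a\ne b$, set
$$X^{ab}_{t+1}:=\sigma_t(a)\sigma_t(b)\,x_{t+1}(a_{t+1})\big(\sigma_t(b)\mathbf 1_{\{a_{t+1}=a\}}-\sigma_t(a)\mathbf 1_{\{a_{t+1}=b\}}\big)$$
with partial information, and $X^{ab}_{t+1}:=\sigma_t(a)\sigma_t(b)(x_{t+1}(a)-x_{t+1}(b))$ with full information. Let $\theta^{ab}_t:=\Theta_t(X^{ab})$ and
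$$\sigma_{t+1}(a):=\sigma_t(a)+\sum_{b\ne a}\theta_t^{ab}X^{ab}_{t+1}.\tag{4.1}$$
We have $X^{ab}=-X^{ba}$, $\theta^{ab}_t=\theta^{ba}_t\le1/2$, and $|X^{ab}_{t+1}|\le\sigma_t(a)\sigma_t(b)$. Hence (4.1) preserves the interior of $\Delta(A)$.

With partial information, (4.1) is a monotone rule of the form studied by Börgers et al. (2004). It corresponds to (B.2)–(B.3) in Oyarzun and Ruf (2014b) with $C_{t,b,a}=0$ and $D_{t,b,a}=\theta^{ab}_t\sigma_t(a)\sigma_t(b)$ for $b\ne a$. Coefficients that depend on the configuration and the history are allowed by their Footnote 3. With full information, (4.1) is their rule (B.4), linear in the differences. Scaling the steps by the choice probabilities to protect rarely chosen actions is an idea that appears, for example, in Denisov and Walton (2020).

**Theorem 4.1.** *Suppose that $v\in\ell^2$ and that $\sigma_0$ has full support. In every environment, and with either kind of information, the rule (4.1) converges to optimality almost surely on the event (2.4).*

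Together with Theorem 3.2, this gives a characterization.

**Corollary 4.1.** *The following statements are equivalent:*

1. *$\sum_{t\ge1}t\,\Phi(t^{-1/2})^2<\infty$, that is, $v\in\ell^2$.*
2. *Some monotone rule with partial information and history-dependent coefficients converges to optimality almost surely in every environment in which (2.4) holds almost surely.*
3. *For some learner with full information, the infimum of the probability of convergence to optimality over all simple environments with admissible $\delta$ exceeds $1/K$.*

The two forms of the first statement agree by grouping the terms with $4^k\le t<4^{k+1}$. For conditions of the form (2.4), therefore, neither observing forgone payoffs nor abandoning monotonicity enlarges what can be learned.

Corollary B.2 and Footnote 5 in Oyarzun and Ruf (2014b) obtain almost sure convergence for gaps bounded away from zero. Theorem 4.1, with $\beta=1$ in (1.1), provides one rule that covers all those environments. The same rule covers every environment with $\liminf_t\sqrt t\,\bar\delta_t>0$.

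## 5 Social learning

Let $N\ge2$ and consider the rule (B.13) in Oyarzun and Ruf (2014b). Each individual observes a random sample $s\subseteq W$ that contains herself. Her proposal is to imitate each other member $j$ of $s$ with probability $x^{(j)}/|s|$, where $x^{(j)}$ is the payoff $j$ obtained, and otherwise to repeat her own action. The step-size is the imitation rate.

As in that paper, samples are conditionally independent of choices and payoffs. Any two members of a sample are equally likely to draw it, and each individual observes each other individual with probability greater than some $\xi>0$. Their Lemma B.3 then gives (2.1) with $c=(N-1)\xi/N$. Theorems 3.1 and 3.2 yield the following result.

**Corollary 5.1.** *Suppose that $\sigma_0(a)>0$ for all $a\in A$, and fix $\varepsilon\in(0,1-1/K)$. There is an adaptive imitation rate that yields $\mathbb P(P_\infty=1)\ge1-\varepsilon$ whenever (2.4) holds almost surely if and only if $v\in\ell^2$. If $K=2$, the same is true for $\varepsilon=0$.*

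The threshold does not depend on the size of the population. The imitation rate is computed from population averages, so these must be publicly available. For $K\ge3$ we do not claim almost sure convergence with a common imitation rate.

## 6 Roth-Erev learning model

For comparison, we record how far the gaps may vanish in the Roth-Erev model. Here $N=1$, each action has an attraction $V_t(a)>0$, and the obtained payoff is added to the attraction of the chosen action. Choice probabilities are proportional to attractions.

**Proposition 6.1.** *The Roth-Erev rule converges to optimality almost surely on the event $\{\sum_t\delta_t/(t+1)=\infty\}$. In a simple environment with $\sum_t\delta_t/(t+1)<\infty$, it converges to optimality with probability zero.*

This sharpens Corollary B.5 in Oyarzun and Ruf (2014b), which assumes $\inf_t\delta_t>0$. The proof is the standard logarithmic argument for urns. The Roth-Erev rule thus fails for gaps that decay like any negative power of $t$, whereas (4.1) handles gaps of order $t^{-1/2}$.

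## 7 Proofs

We use three standard facts.

- *Abel–Dini.* If $e_t\ge0$ and $E_t=e_0+\dots+e_t$, then $\sum_te_t/(1+E_t)^2\le1$. Moreover, $\sum_te_t/(1+E_t)=\infty$ whenever $\sum_te_t=\infty$.
- *Hardy.* If $r_t\ge0$, then $\sum_{n\ge1}\big(n^{-1}\sum_{t<n}r_t\big)^2\le4\sum_tr_t^2$.
- *Conditional Borel–Cantelli.* If $(\mathcal G_j)$ is a filtration and $U_j\ge0$ is $\mathcal G_{j+1}$-measurable, then $\sum_jU_j<\infty$ almost surely on $\{\sum_j\mathbb E[U_j|\mathcal G_j]<\infty\}$.

The first fact gives, for every sequence $X$,
$$\sum_t\Theta_t(X)^2\le1.\tag{7.1}$$

### 7.1 Auxiliary results

Let $h(z):=z+z^3$. For a non-negative sequence $m$, set $s_j(m):=2^{-j}\sum_{t\in I_j}m_t$. We call $m$ *faint* if
$$\sum_jw_jh(s_j(m))<\infty.$$
Finite sums and positive multiples of faint sequences are faint. So is any non-negative sequence that is eventually bounded above by a faint one.

**Lemma 7.1.** *If $\delta$ is faint, then $\sum_t\Phi(\bar\delta_t)<\infty$.*

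*Proof.* Let $x\in(2^{-k-1},2^{-k}]$ and $j\in\mathbb N_0$. Since $2^{j-k}<2\cdot2^jx$,
$$\Phi(x)\le w_k4^{-k}\le w_j4^{-j}\,4^{j-k}2^{|j-k|/2}\le w_j4^{-j}\max\{2^{j-k},8^{j-k}\}\le8w_j4^{-j}h(2^jx).$$
The resulting bound also holds for $x=0$.

For $t\in I_j$ we have $t+1\ge4^j/3$, and therefore $2^j\bar\delta_t\le\sum_{i\le j}2^{i-j-1}\cdot6s_i(\delta)$. The weights $2^{i-j-1}$ sum to less than one, and $h$ is convex on $[0,\infty)$ with $h(0)=0$. Hence $h(2^j\bar\delta_t)\le108\sum_{i\le j}2^{i-j}h(s_i(\delta))$. Using $|I_j|=4^j$ and $w_j\le2^{(j-i)/2}w_i$, we obtain
$$\sum_t\Phi(\bar\delta_t)\le864\sum_iw_ih(s_i(\delta))\sum_{j\ge i}2^{-(j-i)/2}<\infty.\qquad\square$$

The next lemma contains the main step. Some care is needed because the drift is adapted, so it may appear just when the noise would conceal it.

**Lemma 7.2.** *Suppose that $v\in\ell^2$. Let $X$ be adapted, with $|X_{t+1}|\le1$ and $m_t:=\mathbb E_t[X_{t+1}]\ge0$ for all $t$. Then $m$ is faint almost surely on the event $\{\sum_t\Theta_t(X)m_t<\infty\}$.*

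*Proof.* With the notation of (3.1), let
$$s_j:=s_j(m),\qquad g_j:=\sum_{t\in I_j}u_tm_t,\qquad b_j:=\sum_{t\in I_j}u_t^2.$$
For fixed $j$ and $t_j\le t\le t_{j+1}$, define
$$y_t:=2^{-j}\sum_{r=t_j}^{t-1}m_r,\qquad M_t:=2^{-j}\sum_{r=t_j}^{t-1}(X_{r+1}-m_r).$$
Then $Z_t=y_t+M_t$ on $I_j$, and $y$ increases from $0$ to $s_j$ in steps of at most one. Let $\tau_j$ be the first of these times with $y_t\ge1$, or $t_{j+1}$ if there is none. Set
$$\zeta_j:=\max_{t_j\le t\le t_{j+1}}|M_t|,\qquad\zeta_j':=\max_{\tau_j\le t\le t_{j+1}}|M_t-M_{\tau_j}|\le2\zeta_j.$$

The martingale $M$ has $4^j$ increments, each bounded by $2^{1-j}$. The event $\{s_j\ge1\}=\{y_{\tau_j}\ge1\}$ belongs to $\mathcal F_{\tau_j}$, and $\zeta_j'=0$ on its complement. The Burkholder–Davis–Gundy inequality thus gives an absolute constant $C$ such that
$$\mathbb E[\zeta_j^4]\le C,\qquad\mathbb E[(\zeta_j')^3\,|\,\mathcal F_{\tau_j}]\le C\,\mathbf 1_{\{s_j\ge1\}}\le Cs_j.\tag{7.2}$$

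*Step 1: lower bounds on $g_j$.* Since $w_j\le1$, we always have $g_j\ge w_js_j$. We claim that
$$g_j\ge\frac{s_j}4\min\Big\{1,\frac{w_js_j^2}{64}\Big\}\quad\text{if }s_j\ge\max\{12,8\zeta_j'\}.\tag{7.3}$$
Consider the times $t\in I_j$ with $|Z_t|<s_j/8$. At each of them, either $t<\tau_j$, so that $y_t\in[0,1)$, or $|y_t+M_{\tau_j}|<s_j/4$. The increments $y_{t+1}-y_t$ taken while $y_t$ lies in an interval of length $L$ sum to at most $L+1$. These times therefore account for at most $2+s_j/2+1\le3s_j/4$ of the total increase $s_j$. At all other times, $u_tm_t\ge\min\{1,w_js_j^2/64\}(y_{t+1}-y_t)$. This proves (7.3).

*Step 2: $\sum_jg_j$ is finite on the event in the statement.* Since $|Z_t|\le s_j+\zeta_j$ on $I_j$,
$$b_j\le\big(\min\{1,w_j(1+\zeta_j+s_j)^2\}\big)^2.$$
If $s_j<16(1+\zeta_j)$, this is at most $17^4w_j^2(1+\zeta_j)^4$. Otherwise (7.3) applies, and
$$b_j\le\min\{1,2w_js_j^2\}\le128\min\{1,w_js_j^2/64\}\le32g_j.$$
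By (7.2) and $w\in\ell^2$, the random variable $\Lambda:=1+17^4\sum_jw_j^2(1+\zeta_j)^4$ is almost surely finite. We obtain
$$\sum_t\Theta_t(X)m_t\ge\sum_j\frac{g_j}{1+\sum_{i\le j}b_i}\ge\sum_j\frac{g_j}{\Lambda+32\sum_{i\le j}g_i}.$$
By Abel–Dini, the last series diverges if $\sum_jg_j=\infty$.

*Step 3: $m$ is faint almost surely on $\{\sum_jg_j<\infty\}$.* On this event, $\sum_jw_js_j<\infty$ by Step 1. The stopping times $\tau_j$ are non-decreasing, and $\zeta_j'$ is $\mathcal F_{\tau_{j+1}}$-measurable. Hence (7.2) and the conditional Borel–Cantelli lemma give $\sum_jw_j(\zeta_j')^3<\infty$.

If $s_j<\max\{12,8\zeta_j'\}$, then $s_j^3\le144s_j+512(\zeta_j')^3$. For the remaining indices, (7.3) gives $g_j\ge\min\{3,w_js_j^3/256\}$. Since $g_j\to0$, all but finitely many of them satisfy $w_js_j^3\le256g_j$. Thus $\sum_jw_js_j^3<\infty$. $\square$

**Lemma 7.3.** *If $v\in\ell^1$, there is a non-negative sequence $r\in\ell^2$ such that $\sum_tr_t\delta_t=\infty$ for every sequence $\delta$ in $[0,1]$ that satisfies (2.4).*

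*Proof.* Let $\phi_k:=w_k4^{-k}$ and $n_k:=\lfloor1/\phi_k\rfloor$. Then $\Phi(2^{-k})\le\phi_k$ and $1/6\le\phi_{k+1}/\phi_k\le1/2$. Define $r_t:=\sum_k2^k\phi_k\mathbf 1_{\{t<n_k\}}$. We have
$$\sum_tr_t^2\le2\sum_{k\le l}2^{k+l}\phi_k\phi_ln_k\le4\sum_lw_l<\infty.$$
Let $D_n:=\sum_{t<n}\delta_t$ and $e_k:=2^k\phi_kD_{n_k}$, so that $\sum_tr_t\delta_t=\sum_ke_k$. Suppose that this sum is finite. For each $n$ with $D_n>0$, let $k=k(n)$ satisfy $2^{-k-1}<D_n/n\le2^{-k}$.

If $n>n_k$, choose $l>k$ with $n_{l-1}<n\le n_l$. Then $n>1/\phi_{l-1}$, so
$$e_l\ge2^l\phi_l\,n\,2^{-k-1}\ge\phi_l/\phi_{l-1}\ge1/6.$$
This can happen for only finitely many $l$, and hence for only finitely many $n$.

If $n\le n_k$, then $n\le2^{k+1}D_n\le2^{k+1}D_{n_k}$. For each $k$, these indices contribute at most $2^{k+1}D_{n_k}\phi_k=2e_k$ to $\sum_n\Phi(D_n/n)$. That series therefore converges, and (2.4) fails. $\square$

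**Lemma 7.4.** *Let $Q_{t+1}=Q_t(1+\rho_{t+1})$ with $Q_0>0$. Suppose that $\rho$ is adapted, $|\rho_{t+1}|\le1/2$, $\mathbb E_t[\rho_{t+1}]\ge0$, and $\sum_t\rho_{t+1}^2$ is bounded by a constant. Then $\inf_tQ_t>0$ almost surely.*

*Proof.* We have $\log(1+\rho_{t+1})\ge(\rho_{t+1}-\mathbb E_t[\rho_{t+1}])-\rho_{t+1}^2$. The terms in parentheses are the increments of an $L^2$-bounded martingale, which converges almost surely. $\square$

### 7.2 Proofs of the convergence results

*Proof of Theorem 3.1.* In the three cases, respectively, let $\theta_t$ be a positive constant multiple of
$$\frac{\delta_t}{1+\delta_0^2+\dots+\delta_t^2},\qquad\max_{B\subseteq A}\Theta_t(Y^B),\qquad r_t,$$
with $r$ from Lemma 7.3. By Abel–Dini, (7.1), and Lemma 7.3, the constant can be chosen so that $\sum_t\theta_t^2\le\varepsilon p^2$ on every path.

Let $m_t:=\mathbb E_t[Y^{A^*}_{t+1}]\ge0$. The Doob decomposition of $P$ is
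$$P_t=P_0+\sum_{s<t}\theta_sm_s+M_t,\qquad\sup_t\mathbb E[M_t^2]\le\varepsilon p^2.$$
It follows that $\sum_t\theta_tm_t<\infty$ almost surely and that $\mathbb P(P_\infty=0)\le\mathbb P(M_\infty\le-p)\le\varepsilon$.

It remains to exclude $0<P_\infty<1$. On that event, (2.1) shows that $\delta_t$ is eventually bounded by a finite multiple of $m_t$. In particular, $\sum_t\theta_t\delta_t<\infty$.

In the first case, $\Phi(x)\le4\|v\|_\infty x^2$, so (2.4) and Hardy's inequality give $\sum_t\delta_t^2=\infty$. Abel–Dini then gives $\sum_t\theta_t\delta_t=\infty$, a contradiction. In the third case, Lemma 7.3 gives the same contradiction. In the second case, $\sum_t\Theta_t(Y^{A^*})m_t<\infty$, so $m$ is almost surely faint by Lemma 7.2. Then $\delta$ is faint, and Lemma 7.1 contradicts (2.4).

For the last assertion, write $A=\{a,b\}$ and set
$$X_{t+1}:=\sigma_t(a)\sigma_t(b)Y_{t+1}^{\{a\}},\qquad\theta_t:=\sigma_t(a)\sigma_t(b)\Theta_t(X).$$
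Exchanging $a$ and $b$ only changes the sign of $X$, so we may assume that $a$ is optimal. Then $P_{t+1}-P_t=\Theta_t(X)X_{t+1}$ and $|X_{t+1}|\le P_t$. Lemma 7.4 and (7.1) give $P_\infty>0$. Since $P$ is a bounded submartingale, Lemma 7.2 shows that the sequence $\mathbb E_t[X_{t+1}]\ge c\,\delta_tP_t^2(1-P_t)^2$ is faint. Hence $\delta$ is faint almost surely on $\{P_\infty<1\}$, and Lemma 7.1 completes the proof. $\square$

*Proof of Theorem 4.1.* Fix $a\in A^*$. With either kind of information,
$$m_t^{ab}:=\mathbb E_t[X_{t+1}^{ab}]\ge\sigma_t(a)^2\sigma_t(b)^2\big(\mu_t(a)-\mu_t(b)\big)\ge0$$
for all $b\ne a$. Thus $\sigma_t(a)$ is a bounded submartingale, and $\sum_t\theta_t^{ab}m_t^{ab}<\infty$ almost surely for each $b\ne a$. By Lemma 7.2, each $m^{ab}$ is almost surely faint. Summing over the optimal actions also shows that $P$ converges.

The relative increment of $\sigma_t(a)$ is at most $\max_b\theta_t^{ab}\le1/2$ in absolute value. By (7.1), the squares of these increments sum to at most $K$. Lemma 7.4 gives $\inf_t\sigma_t(a)>0$. Finally, the Cauchy–Schwarz inequality yields
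$$\sum_{b\notin A^*}m_t^{ab}\ge\frac{\sigma_t(a)^2(1-P_t)^2}{K}\,\delta_t.$$
Therefore $\delta$ is faint almost surely on $\{P_\infty<1\}$. By Lemma 7.1, (2.4) fails there. $\square$

### 7.3 Proof of Theorem 3.2

We start with an observation used in the first two parts. Let $\delta$ be a random non-increasing sequence in $(0,1/2]$, drawn before time zero, and let $\delta'$ be an independent copy. Suppose that $\delta$ is almost surely admissible and that
$$\mathbb E\Big[\exp\Big(4N\sum_t\delta_t\delta_t'\Big)\Big]\le1+\varepsilon^2.\tag{7.4}$$
We claim that every learner fails in $(a,\delta)$ for some $a\in A$ and some admissible realization of $\delta$.

Let $\mathbb Q$ be the law under which all payoffs are independent fair coins. The events $G_a:=\{\sigma_t(a)\to1\}$ are disjoint, so $\mathbb Q(G_a)\le1/K$ for some $a$. Let $\mathbb Q_a$ be the mixture over $\delta$ of the environments $(a,\delta)$. Up to time $T$, its density $L_T$ with respect to $\mathbb Q$ is the average over $\delta$ of
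$$\prod_{t<T}\prod_{i\in W}\Big(1+2\delta_t\big(2x^{(i)}_{t+1}(a)-1\big)\Big).$$
Consequently,
$$\mathbb E_{\mathbb Q}[L_T^2]=\mathbb E\Big[\prod_{t<T}(1+4\delta_t\delta_t')^N\Big]\le1+\varepsilon^2.$$
Hence $\mathbb E_{\mathbb Q}|L_T-1|\le\varepsilon$, and $\mathbb Q_a(G)\le\mathbb Q(G)+\varepsilon$ for every event $G$ determined by the auxiliary variables and finitely many payoffs. The monotone class theorem extends this inequality to all events. Thus $\mathbb Q_a(G_a)\le1/K+\varepsilon$, which proves the claim.

*Part 1.* Choose $k_1<k_2<\dots$ with $k_i\ge i$ and $v_{k_i}\ge4^i$. For $i=i_0,i_0+1,\dots$ in turn, let $\delta_t=2^{-k_i}$ for $4^{k_i-i}$ consecutive periods. Each stretch contributes at least one to $\sum_t\Phi(\delta_t)$, while $\sum_t\delta_t^2=\sum_{i\ge i_0}4^{-i}$. For large $i_0$, this deterministic sequence satisfies (7.4).

*Part 2.* Let $\bar v_k:=v_k\wedge1$, so that $\bar v\notin\ell^2$. For $\gamma\in(0,1)$ and $k\ge1$, set
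$$p_k:=\frac{\gamma\,\bar v_k}{1+\bar v_1^2+\dots+\bar v_k^2}.$$
By Abel–Dini, $\sum_kp_k^2\le\gamma^2$ and $\sum_kp_k\bar v_k=\infty$. Let $\chi_1,\chi_2,\dots$ be independent Bernoulli variables with means $p_k$. The variables $\chi_k\bar v_k$ are independent and bounded, and their means are not summable. Hence $\sum_k\chi_k\bar v_k=\infty$ almost surely. Define
$$\delta_t:=\max\{2^{-k}:\chi_k=1,\ t<4^k\}.$$
This sequence is almost surely well defined, positive, and non-increasing. It is admissible, since the periods $4^{k-1}\le t<4^k$ contribute at least $\frac34\chi_kv_k$ to $\sum_t\Phi(\delta_t)$.

To verify (7.4), let $\kappa_{kl}:=4N2^{-|k-l|}$. This symmetric matrix has row sums at most $12N$. Bounding the maximum by a sum gives
$$4N\sum_t\delta_t\delta_t'\le4N\sum_{k,l}\chi_k\chi_l'\,2^{-k-l}\min\{4^k,4^l\}=\sum_{k,l}\chi_k\kappa_{kl}\chi_l'.$$
With $C:=e^{12N}$ we have $e^z-1\le Cz$ on $[0,12N]$. Integrating over $\chi$ therefore yields
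$$\mathbb E\Big[\exp\Big(\sum_{k,l}\chi_k\kappa_{kl}\chi_l'\Big)\,\Big|\,\chi'\Big]\le\exp\Big(\sum_lq_l\chi_l'\Big),\qquad q_l:=C\sum_kp_k\kappa_{kl}\le12NC\gamma.$$
For small $\gamma$ we have $q_l\le1$, and thus $e^{q_l}-1\le2q_l$. Integrating over $\chi'$ and using $2p_kp_l\le p_k^2+p_l^2$, we bound the left side of (7.4) by
$$\exp\Big(2C\sum_{k,l}p_k\kappa_{kl}p_l\Big)\le\exp(24NC\gamma^2).$$
This is at most $1+\varepsilon^2$ for small $\gamma$.

*Part 3.* Fix a deterministic step-size $\theta$ and set
$$r_t:=\frac{\theta_t}{1+\theta_0^2+\dots+\theta_t^2},\qquad R_n:=\sum_{t<n}r_t.$$
Then $r\in\ell^2$. We first show that, for every $\gamma>0$, there is an admissible $\delta$ with
$$\delta_0\le1/4\qquad\text{and}\qquad\sum_tr_t\delta_t\le\gamma.\tag{7.5}$$

Replacing $\Phi(x)$ by $\Phi(x)\wedge x^2$, we may assume $v_k\le1$. Since $v\notin\ell^1$ and $\Phi$ is monotone, $\Phi(2^{-k})>0$ for all $k$. Let $n_k:=\lceil1/\Phi(2^{-k})\rceil\ge4^k$.

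Suppose that $R_{n_k}\ge d\,2^k$ for some $d>0$ and all $k\ge k_0$. Then $\sum_{k\ge k_0:\,n_k\le n}4^k\le4R_n^2/(3d^2)$ for every $n$. Hardy's inequality gives
$$\sum_{k\ge k_0}v_k\le2\sum_{k\ge k_0}\frac{4^k}{n_k}=2\sum_{n\ge1}\frac1{n(n+1)}\sum_{k\ge k_0:\,n_k\le n}4^k\le\frac8{3d^2}\sum_{n\ge1}\frac{R_n^2}{n^2}<\infty,$$
a contradiction. Hence $\liminf_k2^{-k}R_{n_k}=0$.

Choose $2\le k_1<k_2<\dots$ with $n_{k_{i+1}}\ge2n_{k_i}$ and $2^{-k_i}R_{n_{k_i}}\le\gamma2^{-i}$. The sequence $\delta_t:=\max\{2^{-k_i}:t<n_{k_i}\}$ satisfies (7.5). It takes the value $2^{-k_i}$ at least $n_{k_i}/2$ times, so it is admissible.

Now take $a$ with $\sigma_0(a)\le1/K$ and consider the environment $(a,\delta)$, with $\gamma$ to be chosen. Both rules are absorbed at $P_t=0$. Otherwise write $P_{t+1}=P_t(1+\rho_{t+1})$, where $\rho_{t+1}\ge-1$ and $\mathbb E_t[\rho_{t+1}]=\theta_t\delta_t(1-P_t)$.

Fix $\eta\in(0,1/2)$ and let $\tau$ be the first time with $P_t>1-\eta$. Before $\tau$, the event $\{\rho_{t+1}\le-\eta\theta_t\}$ has conditional probability at least $\eta2^{-K-1}$. For (2.2), it occurs if an action other than $a$ is chosen and pays one. For (2.3), it occurs if $a$ pays zero and all other actions pay one.

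With $\alpha:=1-\eta$, concavity and Taylor's formula give
$$(1+\rho)^\alpha\le1+\alpha\rho-\tfrac12\alpha(1-\alpha)\min\{\rho,0\}^2\qquad\text{for all }\rho\ge-1.$$
Therefore, for some $c_0>0$ that depends only on $\eta$ and $K$,
$$\mathbb E_t[P_{t+1}^\alpha]\le P_t^\alpha\exp(\theta_t\delta_t-c_0\theta_t^2)\quad\text{on }\{t<\tau\}.$$
Choose $\gamma:=c_0\wedge\eta$. By (7.5), $\sum_{s<t}\theta_s\delta_s\le\gamma(1+\sum_{s<t}\theta_s^2)$. Thus $H_t:=\sum_{s<t}(\theta_s\delta_s-c_0\theta_s^2)\le\eta$ for all $t$. The process $P_t^\alpha e^{-H_t}$, stopped at $\tau$, is a non-negative supermartingale, so
$$\mathbb P(P_\infty=1)\le\mathbb P(\tau<\infty)\le e^\eta\big(K(1-\eta)\big)^{-(1-\eta)}.$$
The right side tends to $1/K$ as $\eta\downarrow0$. $\square$

### 7.4 Proof of Proposition 6.1

Write $V_t(B):=\sum_{a\in B}V_t(a)$. For $B\in\{A^*,A\setminus A^*\}$, let $\rho^B_{t+1}:=V_{t+1}(B)/V_t(B)-1\ge0$. Since payoffs are at most one,
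$$(\rho_{t+1}^B)^2\le\Big(1+\frac1{V_0(B)}\Big)\Big(\frac1{V_t(B)}-\frac1{V_{t+1}(B)}\Big).$$
The sum of these squares is bounded by a constant. Martingale convergence and $0\le\rho-\log(1+\rho)\le\rho^2$ then show that $\log V_t(B)-\sum_{s<t}\mathbb E_s[\rho^B_{s+1}]$ has a finite limit almost surely.

Moreover, $\mathbb E_t[\rho^B_{t+1}]=\mu_t^B/V_t(A)$, where $\mu_t^B$ is the attraction-weighted average of $\mu_t$ over $B$. Since $P_t/(1-P_t)=V_t(A^*)/V_t(A\setminus A^*)$, convergence to optimality coincides almost surely with the event
$$\sum_t\frac{\mu_t^{A^*}-\mu_t^{A\setminus A^*}}{V_t(A)}=\infty.$$
The numerator is at least $\delta_t$ and $V_t(A)\le V_0(A)+t$, which gives the first assertion. In a simple environment the numerator equals $\delta_t$, and the strong law for martingales gives $\liminf_tV_t(A)/t\ge1/2$. This gives the second assertion. $\square$
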